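# Semidefinite counterparts with the optimal size exponent for distributed robust games with positively curved uncertainty sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a conic reformulation of an uncertain coupled constraint must be in order to deliver an ε-generalized Nash equilibrium. Let the uncertainty sets be convex bodies in a fixed dimension $n\ge2$, with positive curvature and $C^s$ boundary, $s\ge2$. We show that each has an outer ε-approximation that is a projection of a spectrahedron of matrix order $\varepsilon^{-(n-1)/(4s)-o(1)}$. The exponent is optimal in the worst case for every $n$ and $s$. In comparison, a polytope needs on the order of $\varepsilon^{-(n-1)/2}$ facets. We also show that the polytope spanned by $v$ uniform boundary samples of such a body has, with high probability, an exact semidefinite description of least order $v^{1/4+o(1)}$. For strongly monotone games with compact action sets and a Slater point, a distributed flow built on the outer approximations converges to a robustly feasible ε-equilibrium.

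**Keywords:** Distributed algorithm; Generalized Nash equilibrium; Robust counterpart; Semidefinite lift

## 1. Introduction

Players who share a resource over a network can compute a generalized Nash equilibrium (GNE) by exchanging local prices (Liang, Yi, & Hong, 2017; Yi & Pavel, 2019). When the data are uncertain, it is natural to protect against the worst case, as in the robust games of Aghassi and Bertsimas (2006). Chen, Ming, Hong, and Yi (2021) treated a shared constraint whose coefficients range over convex sets. They replaced each set by an inscribed polytope, dualized the worst case, and ran a primal–dual flow with one extra variable per facet. Xu, Chen, and Qi (2022) later bounded the resulting equilibrium error.

Chen et al. point out that accuracy must be traded against the size of the reformulation. For polytopes the price is high. Approximating a positively curved body in $\mathbb R^n$ within $\delta$ takes on the order of $\delta^{-(n-1)/2}$ facets, however smooth the body is (Bronstein, 2008). Dualization, however, only requires a *lift*, that is, a description of the set as a projection of a slice of a tractable cone. The underlying question is therefore how small such a description can be.

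Lifts are governed by factorizations of slack matrices (Yannakakis, 1991; Gouveia, Parrilo, & Thomas, 2013). Special sets have very small ones. Examples are the polyhedral approximations of balls by Ben-Tal and Nemirovski (2001) and the exact semidefinite lifts of positively curved semialgebraic sets by Helton and Nie (2009).

For sets without algebraic structure, the closest result is due to Kwan, Sauermann, and Zhao (2022), building on Shitov (2014). They proved that the hull of $v$ random points on a sphere has linear extension complexity $\Theta(\sqrt v)$. For semidefinite lifts, counting arguments give only fourth-root lower bounds (Briët, Dadush, & Pokutta, 2015; Gouveia, Robinson, & Thomas, 2015). We show that the fourth root is attained for positively curved bodies in every dimension.

Our contributions are as follows. Throughout, $n\ge2$ is fixed, the bodies have positive curvature and $C^s$ boundary with $s\ge2$, and $\theta>0$ is arbitrary.

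- We prove a gluing theorem. The convex hull of $v$ small pieces of bounded complexity, spread evenly along a curved boundary, has an exact semidefinite lift of size $O(v^{1/4+\theta})$ (Theorem 1). It gives the optimal exponent for randomly sampled inscribed polytopes (Theorem 3).
- We construct outer $\delta$-approximations of size $O(\delta^{-(n-1)/(4s)-\theta})$ (Theorem 2). The exponent cannot be lowered. This remains true if the reformulation only has to produce approximate equilibria, provided that it is chosen before the costs (Theorem 4).
- For strongly monotone games with compact action sets and a Slater point, we obtain a distributed algorithm that converges to a feasible ε-GNE. It uses $O(\varepsilon^{-(n-1)/(2s)-\theta})$ state variables per player (Theorem 5).

Size means matrix order, and the constants depend on the body and on $\theta$. We make no claim about running time, or about bodies with corners or flat faces.

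Section 2 collects the tools and Section 3 states the game. Section 4 contains the approximation results, Section 5 the algorithm, and Section 6 the conclusion. Two lemmas are proved in the appendices.

## 2. Preliminaries

Put $d=n-1$. We write $\mathbf B_t(x)$ for a closed Euclidean ball, $\delta_H$ for the Hausdorff distance, and $\sigma_X(u)=\sup_{x\in X}\langle x,u\rangle$. The cone of $m\times m$ positive semidefinite matrices is $\mathbb S^m_+$. The Hamming distance is $H$, and $[\,\cdot\,]$ is the indicator of a statement. Positive constants $c,C$ may change from line to line.

A convex body $U\subset\mathbb R^n$ is **$C^s$-curved**, for real $s\ge2$, if $\partial U$ is a $C^s$ hypersurface with positive principal curvatures. Let $x(u)\in\partial U$ be the point with outer unit normal $u$. Since the curvatures are bounded above and below, there is $\kappa$ such that, for all $y\in\partial U$ and unit $u,u'$,

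$$\kappa^{-1}\|y-x(u)\|^2\le\sigma_U(u)-\langle y,u\rangle\le\kappa\|y-x(u)\|^2,\qquad \|u-u'\|\le\kappa\|x(u)-x(u')\|. \tag{1}$$

See Schneider (2014) for the geometry of such bodies.

A **lift of size $m$** of $X\subset\mathbb R^n$ is a representation
$$X=\{x:(x,W)\in\mathcal A\text{ for some }W\in\mathbb S^m_+\},$$
where $\mathcal A$ is an affine subspace. The least size is denoted by $\operatorname{xc}(X)$.

If $X$ is nonempty and bounded, then $x$ is an affine function of $W$ on $\mathcal A$. Restrict to the smallest face of $\mathbb S_+^m$ containing the feasible matrices and apply a congruence. This gives the normal form

$$X=\{a^\circ+DW:\ W\in\mathcal M,\ I+W\succeq0\}, \tag{2}$$

where $\mathcal M$ is a linear space of symmetric matrices and $D:\mathcal M\to\mathbb R^n$ is linear. Let $Q$ be the orthogonal projector onto $\mathcal M$. Since $W=0$ is strictly feasible, conic duality gives

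$$\sigma_X(u)=\min\{\langle a^\circ,u\rangle+\operatorname{tr}\lambda:\ \lambda\succeq0,\ Q\lambda+D^*u=0\}. \tag{3}$$

A **kernel** is a real function $K(x,y)$ of a row $x$ and a column $y$. A **rectangle** is a product of a set of rows and a set of columns. The positive semidefinite rank $\operatorname{rk}K$ is the least $m$ such that $K(x,y)=\langle A(x),B(y)\rangle$ with $A(x),B(y)\in\mathbb S^m_+$. We write

$$K\ge_mK'\quad\text{if}\quad\operatorname{rk}(K-K')\le m,$$

and call $m$ the *cost* of the inequality. The next two lemmas are standard; see Gouveia et al. (2013) and Fawzi et al. (2015).

**Lemma 1.** *The following hold, also with rows and columns exchanged.*

(a) *$\operatorname{rk}$ is subadditive, and submultiplicative under pointwise products. Given a partition into rectangles, it is at most the sum of its values on the parts.*

(b) *A nonnegative kernel that depends on the row only through a label with $m$ values has $\operatorname{rk}\le m$. A nonnegative kernel $\phi(x)+\psi(y)$ has $\operatorname{rk}\le2$.*

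(c) *If $v(x)\in\mathbb R^m$ and $B(y)\succeq0$, then $v(x)^{\rm T}B(y)v(x)$ has $\operatorname{rk}\le m$.*

(d) *If $v(x),w(y)\in\mathbb R^m$, then $\|v(x)-w(y)\|^2$ has $\operatorname{rk}\le2\lceil\sqrt m\rceil$.*

(e) *If $\operatorname{rk}K\le m$ and $K\le\Delta$, the factors can be chosen with operator norms at most $\sqrt{m\Delta}$.*

**Proof.** Use direct sums and Kronecker products for (a), diagonal factors for (b), and $A=vv^{\rm T}$ for (c). For (d), pad $v,w$ with zeros and arrange them as square matrices $V,W$. With $X=[V\ \ I]$ and $Y=[I\ \ {-W^{\rm T}}]^{\rm T}$, we have
$$\|V-W\|_F^2=\|XY\|_F^2=\langle X^{\rm T}X,YY^{\rm T}\rangle .$$
For finite index sets, (e) is the rescaling theorem of Briët et al. (2015). The general case follows by Tychonoff's theorem. ∎

In particular, inequalities can be added and chained by adding their costs, and $\operatorname{rk}H\le2r$ on $\{0,1\}^r$.

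**Lemma 2.** (a) *If a bounded set $X$ has a lift of size $m$, then the kernel $g(x)$, for $x\in X$ and $g$ affine and nonnegative on $X$, has $\operatorname{rk}\le m+1$.*

(b) *Let $P=\operatorname{conv}X_0$ be compact. If $\sigma_P(u)-\langle x,u\rangle$, for $x\in X_0$ and $\|u\|=1$, has $\operatorname{rk}\le m$, then $\operatorname{xc}(P)\le m$.*

**Proof.** For (a), let $g=t-\langle\cdot,u\rangle$ and let $\lambda$ be optimal in (3). Then $g(a^\circ+DW)=t-\sigma_X(u)+\langle I+W,\lambda\rangle$.

For (b), let $B(u)$ be the column factors. Consider the points $x$ for which some $W\succeq0$ satisfies $\sigma_P(u)-\langle x,u\rangle=\langle W,B(u)\rangle$ for all unit $u$. They form a convex set that contains $X_0$ and lies in $P$. ∎

## 3. Problem formulation

There are $N$ players. Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^n$ and has a convex compact uncertainty set $U_i$. Write $\boldsymbol x=(x_1,\dots,x_N)$ and $\boldsymbol\Omega=\prod_i\Omega_i$. As in Chen et al. (2021), the game is

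$$\min_{x_i\in\Omega_i}J_i(x_i,\boldsymbol x_{-i})\quad\text{s.t.}\quad\sum_{j=1}^N\langle a_j,x_j\rangle\le b_0\ \text{ for all }a_j\in U_j. \tag{4}$$

Thus $\boldsymbol x\in\boldsymbol\Omega$ is feasible exactly when $\sum_j\sigma_{U_j}(x_j)\le b_0$.

**Definition 1.** An ε-GNE of (4) is a feasible profile from which no feasible unilateral deviation lowers the deviating player's cost by more than ε.

**Assumption 1.**

- Each $\Omega_i$ is convex and compact, and $J_i$ is differentiable in $x_i$.
- The map $F=(\nabla_{x_i}J_i)_{i\le N}$ is continuous and $\omega$-strongly monotone on $\boldsymbol\Omega$.
- Some $\bar{\boldsymbol x}\in\boldsymbol\Omega$ satisfies $\sum_j\sigma_{U_j}(\bar x_j)\le b_0-\varsigma$ with $\varsigma>0$.
- Each $U_i$ is $C^s$-curved.

**Assumption 2.** The players communicate over a connected undirected graph with Laplacian $L$. Each player observes the actions on which its gradient depends.

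Each player will replace $U_i$ by a set $R_i$ with a small lift. We require $R_i\supseteq U_i$, because an inner approximation relaxes the constraint and may give an infeasible profile. For lower bounds we allow a wider class of reformulations.

**Definition 2.** Take $N=1$, $U_1=U$, $\Omega_1=\mathbf B_2(0)$ and $b_0=1$. A convex set $\widehat X\subset\mathbb R^n$ is an **ε-substitute** for $U$ if the following holds for every $p\in\Omega_1$. The cost $J_1(x)=\frac12\|x-p\|^2$ has a minimizer over $\widehat X\cap\Omega_1$, and this minimizer is an ε-GNE of (4).

## 4. Problem approximation

We proceed in four steps:

(i) glue many small lifts along a curved boundary;

(ii) use Taylor patches as the pieces;

(iii) use sampled points as the pieces;

(iv) prove the matching lower bound.

**Theorem 1.** *Let $U$ be $C^2$-curved and let $C_0,m_0,\theta>0$. There is a constant $C$ with the following property. Let $0<h\le1$, let $P$ be the convex hull of finitely many nonempty compact convex sets $P_j$, and let $y_j\in\partial U$. Suppose that*

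- *$\operatorname{xc}(P_j)\le m_0$ for all $j$;*
- *every point of $P_j$ is within $C_0h$ of $y_j$ and within $C_0h^2$ of $\partial U$;*
- *every ball of radius $h$ contains $y_j$ for at most $\mu$ indices $j$;*
- *$\delta_H(P,U)\le C_0h^2$.*

*Then $\operatorname{xc}(P)\le C\mu\,h^{-(n-1)/4-\theta}$.*

The usual convex hull construction adds the sizes of the pieces and gives $O(\mu h^{-(n-1)})$. We instead store the data of the pieces in tables indexed by position. The next lemma reads a table at a cost close to the fourth root of its length. It charges a small penalty when two addresses differ, and the curvature of $U$ will pay that penalty. The proof is in Appendix A.

**Lemma 3.** *For each $\theta>0$ there is $C$ with the following property. Let $r\ge1$, $\rho=C2^{\theta r}$ and $m=C2^{(1/4+\theta)r}$. Then every $T:\{0,1\}^r\to[0,1]$ satisfies*

$$T(z)-T(z')\ \ge_m\ -\rho\,H(z,z').$$

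**Proof of Theorem 1.** Put $S(x,u)=\sigma_P(u)-\langle x,u\rangle$. The rows are the pairs $(j,x)$ with $x\in P_j$, and the columns are the unit vectors $u$. By Lemma 2(b) it suffices to bound $\operatorname{rk}S$. Lemma 2(a) gives $\operatorname{rk}S\le C\mu h^{-d}$, so we may assume that $h$ is small.

Call $y_j$ the *position* of the row $(j,x)$, and $x(u)$ the position of the column $u$. If the two positions are at distance $\Delta$, then (1) gives

$$c\Delta^2-Ch^2\le S(x,u)\le C\Delta^2+Ch^2. \tag{5}$$

The same estimate holds for $x\in\partial U$, taking $x$ as its own position.

Fix an integer $J>2(n+1)$; constants may depend on it. Set

$$\Lambda=\lceil h^{-1/J^2}\rceil,\qquad\Gamma=(\Lambda^{n+1}h)^{-1/J}.$$

For small $h$ we have $\Lambda^{n+1}\le\Gamma\le h^{-1/J}$.

*Step 1: Reduction to well-separated clusters.* Color a position $y$ by the list of integers $\lfloor\Lambda^{n+1}\{\Gamma^ky^{(i)}\}\rfloor$ for $1\le k\le J$ and $1\le i\le n$. Here braces denote the fractional part. Also split the indices $j$ greedily into $C\mu\Lambda^{n^2}$ groups, so that the points $y_j$ in one group are more than $4\sqrt n\Lambda^nh$ apart.

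Fixing a row color, a group and a column color partitions the kernel into at most

$$C\mu\Lambda^{n^2+2n(n+1)J} \tag{6}$$

rectangles. From now on we work on one nonempty such rectangle.

Let $y^\circ$ be one of its row positions and $y^{\circ\circ}$ one of its column positions. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le q_k\le\Lambda^n$ such that $q_k\Gamma^k(y^\circ-y^{\circ\circ})$ is within $1/\Lambda$ of $\mathbb Z^n$ in the sup norm. Put $w_k=(\Lambda q_k\Gamma^k)^{-1}$ and $w_0=1$.

By the coloring, every row or column position is within sup distance $2w_k$ of the lattice $y^\circ+\Lambda w_k\mathbb Z^n$. Moreover,

$$\Lambda\le w_{k-1}/w_k\le\Gamma^2,\qquad h\le w_J\le\Lambda^nh. \tag{7}$$

The rows and columns whose positions are near one lattice point form a *cluster of level $k$*. At level 0 there is a single cluster. Clusters of level $k\ge1$ have diameter at most $4\sqrt n\,w_k$ and mutual distances at least $\Lambda w_k/2$. By (7) they form a tree under inclusion. By the choice of groups, all rows in a cluster of level $J$ come from one piece $P_j$.

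Positions lie on the hypersurface $\partial U$, so a cluster of level $k-1$ has at most $C(w_{k-1}/w_k)^d$ children. Give siblings distinct binary labels, of a length that depends only on $k$. Concatenating the labels gives each row and column an *address* in $\{0,1\}^r$, where $2^r\le Ch^{-d}$.

Let $H_k$ be the Hamming distance between the level-$k$ labels of a row and a column, so that $H=\sum_kH_k$. Lemma 3, with exponent $1/(nJ^2)$, holds for these addresses with

$$\rho\le C\Lambda\quad\text{and cost}\quad m_1=Ch^{-d/4-1/J}\ge r. \tag{8}$$

*Step 2: Local coordinates.* For each cluster $Z$, choose a position $x_Z=x(u_Z)$ in it. We construct functions $\xi_Z,\alpha_Z$ of $x$ and $\eta_Z,\beta_Z$ of $u$ such that, for all $x$ and $u$,

$$S(x,u)=\alpha_Z(x)+\beta_Z(u)-\langle\xi_Z(x),\eta_Z(u)\rangle. \tag{9}$$

At level 0 take $\xi=x$, $\eta=u$, $\alpha=0$ and $\beta=\sigma_P$. If $Z$ has level $k$ and parent $Y$, put

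$$\begin{aligned}\xi_Z&=\xi_Y-a,&\alpha_Z&=\alpha_Y-\langle b,\xi_Z\rangle-e,\\ \eta_Z&=\eta_Y-b,&\beta_Z&=\beta_Y-\langle a,\eta_Y\rangle+e.\end{aligned}$$

This preserves (9) for any $a,b,e$. By rounding, choose $a,b\in w_k\mathbb Z^n$ and then $e\in w_k^2\mathbb Z$ so that
$$\|\xi_Z(x_Z)\|,\ \|\eta_Z(u_Z)\|\le\sqrt n\,w_k,\qquad|\alpha_Z(x_Z)|\le w_k^2 .$$

We claim that

$$\|\xi_Z\|,\|\eta_Z\|\le Cw_k,\qquad|\alpha_Z|,|\beta_Z|\le Cw_k^2 \tag{10}$$

at all rows and columns of $Z$, and at all positions in $Z$ and their normals. The first two bounds follow from (1), because $\xi_Z$ and $\eta_Z$ are translations. Then (5) and (9) at $(x_Z,u)$ bound $\beta_Z(u)$, and at $(x,u_Z)$ they bound $\alpha_Z(x)$.

Applying (10) to the parent gives $\|a\|,\|b\|\le Cw_{k-1}$ and $|e|\le Cw_{k-1}^2$. Define the *type* of $Z$ as its label together with $(a,b,e)$. By (7), there are at most $C\Gamma^{6n+2}$ types at each level.

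Let $\xi_k,\alpha_k$ be the coordinates of a row in its own level-$k$ cluster. Let $\eta_k,\beta_k$ be those of a column in its own level-$k$ cluster. Define

$$S_k=\alpha_k+\beta_k-\langle\xi_k,\eta_k\rangle,\qquad E_k=S_{k-1}-S_k .$$

Then $S=\sum_{k=1}^JE_k+S_J$ and $|S_k|\le Cw_k^2$ everywhere. Also, $S_k=S$ whenever the row and the column share a level-$k$ cluster.

*Step 3: One level.* We show that, at cost $C\Gamma^{12n+4}m_1$,

$$E_k\ \ge\ \frac cr\Lambda^2w_k^2H_k-C\rho\,w_{k-1}^2\sum_{i<k}H_i. \tag{11}$$

Fix the level-$k$ types of the row and the column, with data $(a,b,e)$ and $(a',b',e')$. It suffices to prove (11) at cost $Cm_1$ on the resulting rectangle. There $H_k$ is a constant between $0$ and $r$, and substitution gives

$$E_k=\langle b-b',\xi_k\rangle+\langle a'-a,\eta_k\rangle+e-e'+\langle a'-a,b'\rangle. \tag{12}$$

This is a function of the row plus a function of the column. There are three cases.

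*The types are equal.* Then $E_k=H_k=0$, and (11) holds at cost $2r$.

*The types differ, and some row and column of the rectangle share a cluster of level $k-1$.* This row and column lie in different clusters of level $k$, so their positions are at a distance $\Delta\ge\Lambda w_k/2$. The rounding in Step 2 and (1) give $\|a-a'\|,\|b-b'\|\le C\Delta$. At this pair,
$$E_k=S-S_k\ge c\Delta^2-Cw_k^2 .$$
By (10) and (12), $E_k$ varies by at most $C\Delta w_k$ over the rectangle. Since $\Lambda$ is large, $E_k\ge c\Lambda^2w_k^2$ on the whole rectangle. Lemma 1(b) now gives (11) at cost $2+2r$.

*The types differ, and no row and column of the rectangle share a cluster of level $k-1$.* Truncate the addresses after level $k-1$ and pad them with zeros. The truncated row addresses are disjoint from the truncated column addresses. Lemma 3, applied to the indicator of the latter set, gives $\rho\sum_{i<k}H_i\ge_{m_1}1$. For large $C$, the kernel
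$$E_k-\frac cr\Lambda^2w_k^2H_k+Cw_{k-1}^2$$
is nonnegative by (7) and (10), so it has $\operatorname{rk}\le2$. These two facts give (11).

*Step 4: The last level.* On the rows and columns of one level-$J$ cluster, $0\le S\le Cw_J^2$. There $\operatorname{rk}S\le m_0+1$ by Lemma 2(a). By Lemma 1(e), we can write $S=w_J^2\langle A,B\rangle$ on this cluster, with factors of a common bounded order and of bounded norm. If a cluster has no rows or no columns, use zero factors. Every row now has a factor $A$ and every column has a factor $B$.

Put
$$\Phi=(\alpha_J/w_J^2,\ 1,\ \xi_J/w_J,\ A),\qquad\Psi=(1,\ \beta_J/w_J^2,\ -\eta_J/w_J,\ -B).$$
These vectors have bounded dimension and bounded norm. For all rows and columns,
$$S_J/w_J^2=\langle A,B\rangle+\langle\Phi,\Psi\rangle ,$$
and $\langle\Phi,\Psi\rangle=0$ when the two addresses agree.

Let $\Pi_z$ be the orthogonal projector onto the span of the vectors $\Phi$ with address $z$. If a row has address $z$ and a column has address $z'$, then $\Pi_z\Phi=\Phi$ and $\Pi_{z'}\Psi=0$. Hence

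$$\langle\Phi,\Psi\rangle=\sum_{i,l}\Phi_i\Psi_l\big((\Pi_z)_{il}-(\Pi_{z'})_{il}\big).$$

Up to a constant factor, each summand has the form $\phi\psi\,\Delta T$. Here $\Delta T=T(z)-T(z')$ for a table $T$ with values in $[0,1]$, and $\phi,\psi\in[-1,1]$ depend on the row and the column respectively. We have

$$\rho H+\phi\psi\,\Delta T=\tfrac12(1+\phi\psi)(\rho H+\Delta T)+\tfrac12(1-\phi\psi)(\rho H-\Delta T).$$

The kernels $2(1\pm\phi\psi)=(1+\phi)(1\pm\psi)+(1-\phi)(1\mp\psi)$ have $\operatorname{rk}\le2$. Lemma 3, applied to $T$ and to $1-T$, therefore gives

$$S_J\ \ge_{Cm_1}\ -C\rho\,w_J^2H. \tag{13}$$

*Step 5: Summation.* Add (11) over $k$ and add (13). Since $w_k$ decreases, we obtain, at cost $C\Gamma^{12n+4}m_1$,

$$S\ \ge\ \sum_{k=1}^J\Big(\frac{c\Lambda^2}{r}-C\rho\Big)w_k^2H_k .$$

By (8) and $r\le C\log(1/h)$, the coefficients are positive for small $h$. Thus $\operatorname{rk}S\le C\Gamma^{12n+4}m_1$ on each rectangle of Step 1. Multiplying by (6) gives
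$$\operatorname{rk}S\le C\mu h^{-d/4-C_n/J},$$
where $C_n$ depends only on $n$. Take $J>C_n/\theta$. ∎

We now choose the pieces.

**Theorem 2.** *Let $U\subset\mathbb R^n$ be $C^s$-curved and let $\theta>0$. There is $C$ such that, for every $0<\delta\le1$, some compact convex set $R$ satisfies*

$$U\subseteq R\subseteq U+\mathbf B_\delta(0),\qquad\operatorname{xc}(R)\le C\delta^{-\frac{n-1}{4s}-\theta}.$$

**Proof.** It suffices to treat small $\delta$. Let $\{y_j\}$ be a maximal $h$-separated subset of $\partial U$. Use orthonormal coordinates $(\xi,t)$ centered at $y_j$, with $t$ along the inner normal. Near $y_j$, the boundary is a graph $t=f_j(\xi)$. The $C^s$ norms of the $f_j$ are uniformly bounded, and $\nabla^2f_j(0)\succeq cI$.

Let $p_j$ be the Taylor polynomial of $f_j$ of degree $\lfloor s\rfloor$. Then $|f_j-p_j|\le Ch^s$ on $[-h,h]^d$. Choose $C_1$ so that $|f_j|,|p_j|\le C_1h^2$ there, and put

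$$P_j=\{(\xi,t):\xi\in[-h,h]^d,\ p_j(\xi)\le t\le C_1h^2\}.$$

For small $h$, each $P_j$ is within $Ch^s$ of $U$, and each point of $\partial U$ is within $Ch^s$ of some $P_j$. Hence $P=\operatorname{conv}\bigcup_jP_j$ satisfies $\delta_H(P,U)\le Ch^s$.

To bound $\operatorname{xc}(P_j)$, rescale to $p(\xi)=h^{-2}p_j(h\xi)$ on $[-1,1]^d$. Taylor's formula gives

$$p(\xi)-p(\xi')-\langle\nabla p(\xi'),\xi-\xi'\rangle=(\xi-\xi')^{\rm T}M(\xi,\xi')(\xi-\xi'). \tag{14}$$

Here $M$ equals $\frac12\nabla^2f_j(0)$ plus a polynomial of bounded degree with coefficients $O(h)$.

Regard the nonconstant monomials in $\xi$ that occur in $M$ as independent variables in $[-1,1]$. For small $h$, $M$ is positive semidefinite at every corner of this box. So $M(\xi,\xi')$ is a convex combination of boundedly many positive semidefinite matrices that depend only on $\xi'$, with weights that depend only on $\xi$. By Lemma 1(a,c), the kernel (14) has bounded $\operatorname{rk}$. In particular, $p$ is convex on the cube.

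Let $B(\xi')$ be the column factors of (14). For $\xi$ in the cube, $t\ge p(\xi)$ holds exactly when there are $W\succeq0$ and $t_0\ge0$ with
$$t-p(\xi')-\langle\nabla p(\xi'),\xi-\xi'\rangle=t_0+\langle W,B(\xi')\rangle\quad\text{for all }\xi'\in[-1,1]^d.$$
Thus $\operatorname{xc}(P_j)$ is bounded independently of $j$ and $h$.

Theorem 1 applies with bounded $\mu$ and gives $\operatorname{xc}(P)\le Ch^{-d/4-\theta}$. Let $R$ be the dilation of $P$ by the factor $1+Ch^s$ about an interior point of $U$, and take $h=c\delta^{1/s}$. ∎

The inscribed polytopes of Chen et al. (2021) can themselves be compressed, without any change in the approximate game.

**Theorem 3.** *Let $U$ be $C^2$-curved and let $\theta>0$. Let $P$ be the convex hull of $v$ independent points of $\partial U$, drawn from a fixed density that is bounded above and below by positive constants. There are $c,C>0$ such that, with probability tending to one as $v\to\infty$,*

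$$cv^{1/4}\le\operatorname{xc}(P)\le Cv^{1/4+\theta}.$$

**Proof.** Take $h=C(\log v/v)^{1/d}$ with $C$ large. Apply Chernoff's bounds to the balls of radii $h/2$ and $3h$ around an $h/2$-net of $\partial U$. With probability tending to one, every boundary point is within $h$ of a sample, and every ball of radius $h$ contains $O(\log v)$ samples. By (1), $\delta_H(P,U)\le\kappa h^2$. Theorem 1, with the samples as pieces, gives the upper bound.

The lower bound follows the argument of Gouveia et al. (2015). A lift of size $m$ is specified by at most $Cm^4$ real numbers. By the Tarski–Seidenberg theorem, the coordinates of the vertices of $P$ are algebraic over the field that these numbers generate. All samples are vertices, and almost surely their first coordinates are algebraically independent over $\mathbb Q$. Hence $v\le Cm^4$. ∎

For uniform samples on a sphere, the least linear lift has size $\Theta(\sqrt v)$ (Kwan et al., 2022). Semidefinite lifts therefore halve that exponent in every dimension.

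It remains to show that the exponent in Theorem 2 is optimal.

**Theorem 4.** *For every $n\ge2$ and $s\ge2$ there are a $C^s$-curved body $U\subset\mathbb R^n$ and constants $c,C>0$ such that the following holds for all small $\varepsilon$. If $X$ satisfies $\delta_H(X,U)\le\varepsilon$, or if $X$ is an ε-substitute for $U$, then*

$$\operatorname{xc}(X)\ge c\,\varepsilon^{-\frac{n-1}{4s}}\big(\log(1/\varepsilon)\big)^{-C}.$$

The proof uses a counting lemma based on the rounding method of Rothvoß (2013) and Briët et al. (2015). It is proved in Appendix B.

**Lemma 4.** *Fix unit vectors $e_1,\dots,e_K\in\mathbb R^n$, $t\in[0,2]$ and $0<\delta<1/2$. Call $\mathcal I\subseteq\{1,\dots,K\}$ $(m,t,\delta)$-realizable if some nonempty $X\subseteq\mathbf B_2(0)$ with $\operatorname{xc}(X)\le m$ satisfies*
$$\sigma_X(e_i)\le t\quad(i\in\mathcal I),\qquad\sigma_X(e_i)>t+\delta\quad(i\notin\mathcal I).$$
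*For $m\ge1$, at most $\exp(C_nm^4\log(mK/\delta))$ sets are realizable.*

**Proof of Theorem 4.** For all large $k$, put $h_k=2^{-k}$ and choose pairwise disjoint spherical caps of radii $ck^{-2}$. In the $k$th cap choose $K_k\asymp k^{-2d}h_k^{-d}$ unit vectors $e_{k,i}$, so that all the balls $\mathbf B_{h_k}(e_{k,i})$ are disjoint. Let $a_k=\tau k^{-2}h_k^s$, where $\tau>0$ is small, and let $m_k=\lfloor c(K_k/k)^{1/4}\rfloor$.

If $c$ is small, Lemma 4 gives a set $\mathcal I_k\subseteq\{1,\dots,K_k\}$ such that

- $\mathcal I_k$ is not $(m_k,\,1-3a_k/4,\,a_k/4)$-realizable;
- the complement of $\mathcal I_k$ is not $(m_k,\,1,\,a_k/4)$-realizable.

Fix a smooth $\varphi:\mathbb R^n\to[0,1]$ supported in the open unit ball, with $\varphi(0)=1$. On the unit sphere define

$$\sigma(u)=1-\sum_ka_k\sum_{i\in\mathcal I_k}\varphi\big((u-e_{k,i})/h_k\big).$$

The $k$th term has $C^s$ norm at most $C\tau k^{-2}$. For small $\tau$, the homogeneous extension of $\sigma$ is therefore a $C^s$ support function with positive radii of curvature. Its body $U$ is $C^s$-curved, since the local graphs of $\partial U$ are Legendre transforms of $C^s$ functions with positive definite Hessians.

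Given $\varepsilon$, take the largest $k$ with $a_k\ge4\varepsilon$. Then $a_k\asymp\varepsilon$, so it suffices to prove $\operatorname{xc}(X)>m_k$. Write $a=a_k$ and $e_i=e_{k,i}$. Note that $\sigma_U(e_i)=1-a$ for $i\in\mathcal I_k$, and $\sigma_U(e_i)=1$ otherwise.

Suppose $\delta_H(X,U)\le\varepsilon$. Then $\sigma_X(e_i)\le1-3a/4$ on $\mathcal I_k$, and $\sigma_X(e_i)\ge1-a/4$ off $\mathcal I_k$. The first property of $\mathcal I_k$ gives $\operatorname{xc}(X)>m_k$.

Suppose instead that $X$ is an ε-substitute. The feasible set is $U^\circ=\{x:\sigma_U(x)\le1\}\subseteq\mathbf B_{3/2}(0)$. Taking $p\in X\cap\mathbf B_2(0)$ in Definition 2 shows that $X\cap\mathbf B_2(0)\subseteq U^\circ$. By convexity, $X\subseteq U^\circ$.

For $i\notin\mathcal I_k$ we have $e_i=\nabla\sigma_U(e_i)\in U$, so $\sigma_X(e_i)\le1$. For $i\in\mathcal I_k$, the point $(1+a)e_i$ is feasible. The minimizer $\hat x\in X$ for $p=2e_i$ therefore satisfies

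$$(2-\langle e_i,\hat x\rangle)^2\le\|\hat x-p\|^2\le(1-a)^2+2\varepsilon<(1-a/4)^2 .$$

Thus $\sigma_X(e_i)>1+a/4$. The second property of $\mathcal I_k$ gives $\operatorname{xc}(X)>m_k$. ∎

## 5. Distributed algorithm and analysis

Player $i$ applies Theorem 2 to its private set $U_i$. It writes the resulting set $R_i$ in the form (2), with data $a_i^\circ,D_i,\mathcal M_i,Q_i$ and matrix order $m_i$. Split $b_0=\sum_ib_i$.

The following flow is that of Chen et al. (2021), with the facet multipliers replaced by the matrix $\lambda_i$ from (3). We write $\Pi_K[y;v]$ for the projection of $v$ onto the tangent cone of $K$ at $y$.

**Algorithm 1** (for each player $i$).

*Initialization:* $x_i\in\Omega_i$, $\lambda_i\in\mathbb S^{m_i}_+$, $\zeta_i\in\mathcal M_i$, $\gamma_i\ge0$, $\nu_i\in\mathbb R$.

*Dynamics:*
$$\begin{aligned}
\dot x_i&=\Pi_{\Omega_i}\big[x_i;\,-\nabla_{x_i}J_i(\boldsymbol x)-\gamma_ia_i^\circ-D_i\zeta_i\big],\\
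\dot\lambda_i&=\Pi_{\mathbb S^{m_i}_+}\big[\lambda_i;\,-\gamma_iI-\zeta_i\big],\\
\dot\zeta_i&=Q_i\lambda_i+D_i^*x_i,\\
\dot\gamma_i&=\Pi_{\mathbb R_+}\big[\gamma_i;\,\langle a_i^\circ,x_i\rangle+\operatorname{tr}\lambda_i-b_i-(L\boldsymbol\gamma)_i-(L\boldsymbol\nu)_i\big],\\
\dot\nu_i&=(L\boldsymbol\gamma)_i .
\end{aligned}$$

Only the scalars $\gamma_i,\nu_i$ are sent over the graph.

Let $\widehat{\boldsymbol X}=\{\boldsymbol x\in\boldsymbol\Omega:\sum_i\sigma_{R_i}(x_i)\le b_0\}$ and $M_0=\max_{\boldsymbol\Omega}\sum_i\|x_i\|$. We take $\delta M_0<\varsigma$, so that $\bar{\boldsymbol x}$ is a Slater point of $\widehat{\boldsymbol X}$. By strong monotonicity, there is a unique $\boldsymbol x^*\in\widehat{\boldsymbol X}$ such that

$$\langle F(\boldsymbol x^*),\boldsymbol x-\boldsymbol x^*\rangle\ge0\quad\text{for all }\boldsymbol x\in\widehat{\boldsymbol X}. \tag{15}$$

**Lemma 5.** *Under Assumptions 1 and 2, Algorithm 1 has an equilibrium whose action component is $\boldsymbol x^*$.*

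**Proof.** Slater's condition in (15) gives $\gamma^*\ge0$ and points $a_i=a_i^\circ+D_iW_i\in R_i$, with $I+W_i\succeq0$, such that:

- $\langle a_i,x_i^*\rangle=\sigma_{R_i}(x_i^*)$;
- $-\nabla_{x_i}J_i(\boldsymbol x^*)-\gamma^*a_i$ is normal to $\Omega_i$ at $x_i^*$;
- $\gamma^*\big(\sum_i\sigma_{R_i}(x_i^*)-b_0\big)=0$.

Let $\lambda_i^*$ be optimal in (3) for $u=x_i^*$. Then $\langle\lambda_i^*,I+W_i\rangle=0$. With $\gamma_i=\gamma^*$ and $\zeta_i=\gamma^*W_i$, the derivatives of $x_i,\lambda_i,\zeta_i,\nu_i$ vanish.

Let $g_i=\sigma_{R_i}(x_i^*)-b_i$, and let $\bar g$ be the mean of the $g_i$. Since the graph is connected, we can solve $L\boldsymbol\nu=\boldsymbol g-\bar g\mathbf 1$. As $\bar g\le0$ and $\gamma^*\bar g=0$, the derivative of $\gamma_i$ vanishes too. ∎

**Theorem 5.** *Let Assumptions 1 and 2 hold and let $\theta>0$. There is $C$, depending on the game and on $\theta$, such that for every $0<\varepsilon\le1$ the sets $R_i$ can be chosen with*

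$$m_i\le C\varepsilon^{-\frac{n-1}{4s}-\theta}$$

*and with the following property. From every admissible initial condition, Algorithm 1 has a unique solution, this solution is bounded, and $\boldsymbol x(t)$ converges to an ε-GNE of (4).*

**Proof.** Write the flow as $\dot w=\Pi_{\mathcal W}[w;-G(w)]$ on the closed convex state space $\mathcal W$. Apart from $F$ and the term $L\boldsymbol\gamma$ in the equation for $\boldsymbol\gamma$, the map $G$ is affine with skew-symmetric linear part. Hence
$$\langle G(w)-G(w'),w-w'\rangle\ge\omega\|\boldsymbol x-\boldsymbol x'\|^2 .$$

The sum of $G$ and the normal cone of $\mathcal W$ is maximal monotone (Rockafellar, 1970). So there is a unique solution on $[0,\infty)$, and it is globally Lipschitz in $t$ (Brézis, 1973, Theorem 3.1).

With the equilibrium $w^*$ of Lemma 5, for almost all $t$,
$$\tfrac12\tfrac{\rm d}{{\rm d}t}\|w-w^*\|^2\le-\omega\|\boldsymbol x-\boldsymbol x^*\|^2 .$$
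Thus $w$ is bounded, and $\|\boldsymbol x-\boldsymbol x^*\|^2$ is integrable and uniformly continuous. It follows that $\boldsymbol x(t)\to\boldsymbol x^*$.

The profile $\boldsymbol x^*$ is feasible for (4), because $U_i\subseteq R_i$. Let $\boldsymbol x'=(x_i',\boldsymbol x_{-i}^*)$ be a feasible deviation. Put $\vartheta=\delta M_0/\varsigma$ and $\boldsymbol x''=(1-\vartheta)\boldsymbol x'+\vartheta\bar{\boldsymbol x}$. Then
$$\sum_j\sigma_{R_j}(x_j'')\le b_0-\vartheta\varsigma+\delta M_0=b_0,$$
so $\boldsymbol x''\in\widehat{\boldsymbol X}$. Monotonicity of $F$ makes $J_i$ convex in $x_i$. By (15),

$$J_i(\boldsymbol x^*)-J_i(\boldsymbol x')\le\langle F(\boldsymbol x^*),\boldsymbol x^*-\boldsymbol x'\rangle\le\langle F(\boldsymbol x^*),\boldsymbol x''-\boldsymbol x'\rangle\le\vartheta\max_{\boldsymbol\Omega}\|F\|\operatorname{diam}\boldsymbol\Omega .$$

Take $\delta=c\varepsilon$ in Theorem 2. ∎

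**Remark 1.** The last estimate is uniform over the costs in Definition 2. By (3), the set $\{\sigma_R\le1\}$ has a lift of size $\operatorname{xc}(R)+1$. The construction therefore gives ε-substitutes whose exponent matches Theorem 4.

**Remark 2.** Player $i$ has $O(m_i^2)$ state variables but stores $O(m_i^4)$ fixed coefficients. The savings are in the order of the cone and the dimension of the dynamics. The constants obtained from the proof are large, so the bounds should be read asymptotically.

**Example 1.** Table 1 gives the growth orders for $n=9$ at Hausdorff accuracy ε, omitting factors $\varepsilon^{-o(1)}$.

*Table 1. Sizes of reformulations for $n=9$.*

| Description of $U_i$ | Cone size | State dimension |
|---|---|---|
| Polytope given by its facets | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ |
| Theorem 2, $s=2$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ |
| Theorem 2, $s=4$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ |

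## 6. Conclusion

For positively curved $C^s$ uncertainty sets in $\mathbb R^n$, the worst-case size exponent of a semidefinite robust counterpart is $(n-1)/(4s)$. Under Assumptions 1 and 2, a counterpart with this exponent supports a distributed flow that reaches a feasible ε-GNE. Polytopes sampled at random from such boundaries have exact lifts of fourth-root size, up to a subpolynomial factor.

Two questions are not settled here. The first is whether the exponent $(n-1)/8$ holds for all convex bodies in every dimension; our proof uses both curvature bounds in (1). The second is whether the factor $\varepsilon^{-\theta}$ can be replaced by a power of $\log(1/\varepsilon)$.

## Appendix A. Proof of Lemma 3

Steps 1–4 treat Boolean tables, and Step 5 treats real ones.

The kernel $\rho H-1$ on two disjoint subsets of the cube was studied for nonnegative rank by Hrubeš (2020). Hrubeš and Talebanfard (2021) gave linear separating lifts of size $O(2^{r/2})$. We also borrow three ideas: fingerprint vectors (Buhrman, Cleve, Watrous, & de Wolf, 2001), matrix concentration for overcomplete tensors (Ge & Ma, 2015), and the local constraints of linear programming decoding (Feldman, Wainwright, & Karger, 2005).

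We use two bounds from Tropp (2015, Theorems 4.1.1 and 5.1.1).

- **(T1)** Let $\epsilon_p$ be independent uniform signs and let $B_p$ be fixed $\ell\times\ell$ matrices. Put $V=\max\{\|\sum B_pB_p^{\rm T}\|,\|\sum B_p^{\rm T}B_p\|\}$. Then $\Pr(\|\sum\epsilon_pB_p\|\ge y)\le2\ell e^{-y^2/(2V)}$.
- **(T2)** Let $X_i\in\mathbb S^M_+$ be independent, with $\|X_i\|\le L_0$. Then $\mathbb E\|\sum X_i\|\le2\|\sum\mathbb EX_i\|+L_0\log M$.

Fix an integer $B\ge4$ and put $b=2^B$. Let $t$ be the least integer with $t\ge t_0(B)$ and $(4B-10)t\ge r$, where $t_0(B)$ is chosen below. Pad the addresses to length $(4B-10)t$, extending $T$ arbitrarily.

Write $z=(q,j)$, where $q$ has $r_1=(3B-8)t$ bits and $j$ has $(B-2)t$ bits. Put
$$\ell=b^t,\qquad M=2^{r_1}=\ell^3\,256^{-t}\ge\ell .$$
In Steps 1–4, $T$ is Boolean, and $K\sqsubseteq K'$ means $\operatorname{rk}(K'-K)\le C_B\,t\ell$.

*Step 1: Encoding the table.* There is a binary linear code of length $b$ that contains the all-ones word, has dimension at least $b/2$, and has minimum distance at least $b/10$. To construct it, start from the span of the all-ones word and repeatedly adjoin a word at distance more than $b/10$ from the current code. Such a word exists while the dimension is below $b/2$, because a Hamming ball of radius $b/10$ has at most $2^{0.47b}$ points.

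Let $\mathcal C$ be the $t$-fold tensor power of this code. Its words are arrays on the grid $\{1,\dots,b\}^t$, whose restrictions to axis-parallel lines belong to the base code. It contains the all-ones word and has dimension at least $(b/2)^t\ge2^{(B-2)t}+1$.

We can therefore choose distinct coordinates $i_*$ and $i_j$, one for each $j$, in an information set of $\mathcal C$. For each $q$, choose $c_q^\circ\in\mathcal C$ such that

$$c_q^\circ(i_j)\oplus c_q^\circ(i_*)=T(q,j)\quad\text{for all }j. \tag{A.1}$$

*Step 2: Storing the codewords in unit vectors.* For each of the $\ell$ coordinates $i$, choose an independent uniform $\chi_i\in\mathbb F_2^{r_1}$. Define unit vectors in $\mathbb R^\ell$ by
$$u_q(i)=\ell^{-1/2}(-1)^{\chi_i\cdot q},\qquad v_q^\circ(i)=(-1)^{c_q^\circ(i)}u_q(i).$$

For $p\ne q$, each of $\ell\langle u_p,u_q\rangle$ and $\ell\langle v_p^\circ,v_q^\circ\rangle$ is a sum of $\ell$ independent uniform signs. The $\ell$ vectors $(v_q^\circ(i))_q\in\mathbb R^M$ are independent, with second moment $I/\ell$ and squared norm $M/\ell$. The same is true for $u$. By Hoeffding's inequality, (T2) and Markov's inequality, we can fix the $\chi_i$ so that

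$$\begin{gathered}\langle u_p,u_q\rangle^2,\ \langle v_p^\circ,v_q^\circ\rangle^2\le Cr_1/\ell\quad(p\ne q),\\ \Big\|\sum_pu_pu_p^{\rm T}\Big\|,\ \Big\|\sum_pv_p^\circ v_p^{\circ\rm T}\Big\|\le Cr_1M/\ell .\end{gathered}\tag{A.2}$$

Now take independent uniform signs $\epsilon_p$ and put $v_p=\epsilon_pv_p^\circ$. Define
$$N_q=\sum_{p\ne q}\langle u_p,u_q\rangle^2\,v_pu_p^{\rm T},\qquad N_q'=\sum_{p\ne q}\langle v_p,v_q\rangle\langle u_p,u_q\rangle\,u_pu_p^{\rm T}.$$

Up to an overall sign, both are series of the kind in (T1). By (A.2), they have $V\le Cr_1^3M/\ell^3$. A union bound over $q$ lets us fix the signs so that, for all $q$,

$$\|N_q\|,\|N_q'\|\le\eta:=Cr_1^2\sqrt{M/\ell^3}=Cr_1^2\,16^{-t}.$$

Choose $t_0(B)$ so that $\eta\le10^{-t}/4$ for $t\ge t_0(B)$.

Let $c_q$ be $c_q^\circ$ if $\epsilon_q=1$, and its complement otherwise. Then $c_q\in\mathcal C$ still satisfies (A.1), and $v_q(i)=(-1)^{c_q(i)}u_q(i)$.

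*Step 3: Comparing codewords on average.* Let $q$ be the row and $q'$ the column. Put $G=\langle u_q,u_{q'}\rangle$ and $g=\langle v_q,v_{q'}\rangle$. Expand
$$\sum_p\langle u_p,u_q\rangle^2\langle v_p,v_{q'}\rangle\langle u_p,u_{q'}\rangle$$
in two ways, isolating first the term $p=q$ and then the term $p=q'$. This gives
$$gG+v_{q'}^{\rm T}N_qu_{q'}=G^2+u_q^{\rm T}N_{q'}'u_q .$$

Consequently,
$$gG-G^2+2\eta=(\eta-v_{q'}^{\rm T}N_qu_{q'})+u_q^{\rm T}(\eta I+N_{q'}')u_q .$$

Write $\eta=\frac\eta2(\|v_{q'}\|^2+\|u_{q'}\|^2)$ in the first bracket. It is then a positive semidefinite quadratic form in $(v_{q'},u_{q'})$, with coefficients that depend only on $q$. By Lemma 1(c), the left side has $\operatorname{rk}\le3\ell$.

Next, use the identity
$$3(1-G)+2\eta-(1-g)=(gG-G^2+2\eta)+(1+g)(1-G)+(1-G)^2 .$$
The middle term equals $\frac14\|v_q+v_{q'}\|^2\|u_q-u_{q'}\|^2$, so it has $\operatorname{rk}\le4\lceil\sqrt\ell\rceil^2$ by Lemma 1(a,d). The last term has $\operatorname{rk}\le\ell+1$ by Lemma 1(c). Hence

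$$1-g\ \sqsubseteq\ 3(1-G)+2\eta. \tag{A.3}$$

For row bits $x,y$ and column bits $x',y'$, the inequality
$$[x\oplus y\ne x'\oplus y']\le[x\ne x']+[y\ne y'] \tag{A.4}$$
has cost 4 by Lemma 1(b). Applying it to successive partial sums gives $[\chi_i\cdot q\ne\chi_i\cdot q']\le H(q,q')$ at cost $4r_1$. Averaging over $i$ gives $(1-G)/2\sqsubseteq H(q,q')$.

Put $\Delta_i=[c_q(i)\ne c_{q'}(i)]$, and let $\bar\Delta$ be its average over all coordinates. The bit $c_q(i)$ is the sum modulo 2 of the sign bits of $v_q(i)$ and $u_q(i)$. So (A.4) gives $\bar\Delta\sqsubseteq(1-g)/2+(1-G)/2$. Together with (A.3), this yields

$$\bar\Delta\ \sqsubseteq\ 4H(q,q')+\eta. \tag{A.5}$$

*Step 4: Decoding one entry.* Let $i$ be a coordinate, which may depend on the column. Let $A_k$ be the average of $\Delta$ over the subgrid through $i$ spanned by the first $k$ axes. Then $A_0=\Delta_i$, $A_t=\bar\Delta$, and
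$$10^t\bar\Delta-\Delta_i=\sum_{k=1}^t10^{k-1}(10A_k-A_{k-1}).$$

Each $10A_k-A_{k-1}$ is an average of terms
$$\frac{10}{b}\sum_{l\in\mathcal L}\Delta_l-\Delta_{l_0},$$
where $\mathcal L$ is an axis-parallel line and $l_0\in\mathcal L$. These terms are nonnegative by the minimum distance of the base code.

Group the terms by line. The group of $\mathcal L$ depends on the row only through $c_q|_{\mathcal L}$, so it has $\operatorname{rk}\le2^b$. There are $t\ell/b$ lines. Thus

$$\Delta_i\ \sqsubseteq\ 10^t\bar\Delta. \tag{A.6}$$

Now restrict to rows $z=(q,j)$ with $T(z)=0$ and columns $z'=(q',j')$ with $T(z')=1$. The kernel
$$H(j,j')+\Delta_{i_{j'}}+\Delta_{i_*}-1$$
is nonnegative by (A.1). It depends on the column only through $j'$ and two bits, so it has $\operatorname{rk}\le4\ell$. By (A.5) and (A.6),

$$1\ \sqsubseteq\ H(j,j')+2\cdot10^t\big(4H(q,q')+\eta\big)\ \sqsubseteq\ 8\cdot10^tH(z,z')+\tfrac12 .$$

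Hence $1\sqsubseteq16\cdot10^tH$ on this rectangle. On the other three rectangles determined by the values of $T$, the difference $T(z)-T(z')$ is a nonnegative constant. We conclude that, for Boolean $T$,

$$\operatorname{rk}\big(16\cdot10^tH+T(z)-T(z')\big)\le C_B\,t\ell .$$

Here $\ell\le C_B2^{Br/(4B-10)}$ and $10^t\le C_B2^{4r/(4B-10)}$. Taking $B$ large proves the lemma for Boolean tables.

*Step 5: Real tables.* We first prove an exact bound with a large penalty. Pad $r$ to a multiple of 4 and put $k=2^{r/4}$. We claim that every $T$ with values in $[0,1]$ satisfies

$$T(z)-T(z')\ \ge_{Ck}\ -Ck^3H. \tag{A.7}$$

Split $z$ into four equal blocks $z_1,\dots,z_4$. Let $f_i,f_i'\in\mathbb R^k$ be the standard basis vectors indexed by $z_i,z_i'$, and let $d_i=f_i-f_i'$. Then $\|d_i\|^2=2[z_i\ne z_i']$, and $2H\ge_{Ck}\|d_i\|^2$ by Lemma 1(b).

Consider a kernel $K=f_1^{\rm T}Y(z')f_2$, where $Y(z')$ has entries in $[-1,1]$ and $f_1'^{\rm T}Y(z')f_2'=0$. Then
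$$K=d_1^{\rm T}Yd_2+d_1^{\rm T}Yf_2'+f_1'^{\rm T}Yd_2 .$$
Adding $\frac k2(\|d_1\|^2+\|d_2\|^2)$ to the first term gives a positive semidefinite quadratic form in $(f_1,f_2,1)$. Adding $\|d_1\|^2$ to the second term gives a nonnegative kernel that depends on the row only through $z_1$. The third term is similar. Hence

$$K\ \ge_{Ck}\ -CkH. \tag{A.8}$$

The same holds with blocks 3 and 4 in place of blocks 1 and 2.

Write $p=(z_1,z_2)$ and $q=(z_3,z_4)$. View $T$ as a $k^2\times k^2$ matrix $\mathbf T$, and let $\mathbf e_p,\mathbf e_q$ be standard basis vectors. Then

$$\begin{aligned}T(z)-T(z')={}&\big(T(p,q')-T(p',q')\big)+\big(T(p',q)-T(p',q')\big)\\&+(\mathbf e_p-\mathbf e_{p'})^{\rm T}\mathbf T(\mathbf e_q-\mathbf e_{q'}).\end{aligned}$$

The first two terms satisfy (A.8). Since $\|\mathbf T\|\le k^2$, adding $k^2([p\ne p']+[q\ne q'])$ to the last term gives a fixed positive semidefinite quadratic form in $(\mathbf e_p-\mathbf e_{p'},\mathbf e_q-\mathbf e_{q'})$. This is a squared distance in $\mathbb R^{2k^2}$, so it has $\operatorname{rk}\le4k$ by Lemma 1(d). Finally, $-[p\ne p']$ and $-[q\ne q']$ satisfy (A.8). This proves (A.7).

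For a general table, write $T=\sum_{i=1}^r2^{-i}T_i+2^{-r}\widetilde T$, with $T_i$ Boolean and $0\le\widetilde T\le1$. Apply the Boolean case, with exponent $\theta/2$, to each $T_i$. Apply (A.7) to $\widetilde T$; its penalty is $C2^{-r}k^3\le C$. Adding these inequalities proves the lemma. ∎

## Appendix B. Proof of Lemma 4

Let $\mathcal I$ be realized by $X$. We may assume that $\mathcal I$ and its complement are nonempty. For each $j\notin\mathcal I$, choose $x_j\in X$ with $\langle e_j,x_j\rangle>t+\delta$.

For $i\in\mathcal I$, the function $g_i=t-\langle e_i,\cdot\rangle$ takes values in $[0,4]$ on $X$. By Lemma 2(a), $g_i(x_j)=\langle A_j,B_i\rangle$ with factors in $\mathbb S_+^{m+1}$. Compress the factors to the range of $\sum_jA_j$, and apply a congruence that makes this sum the identity on that range. Then $0\preceq A_j\preceq I$ and $\operatorname{tr}B_i=\sum_jg_i(x_j)\le4K$.

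The vectors $(1,e_i,B_i)$, $i\in\mathcal I$, span a space of dimension at most $M=n+1+(m+1)^2$. Choose among them a basis of maximal volume, indexed by $\mathcal I_0$. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$.

For $i\in\mathcal I_0$, round the entries of $B_i$ to multiples of $\delta/(2M^2)$, and call the result $\widetilde B_i$. Then $|\langle A,B_i-\widetilde B_i\rangle|\le\delta/(2M)$ whenever $0\preceq A\preceq I$. Define

$$\widetilde X=\Big\{x:\ \text{some }0\preceq A\preceq I\text{ has }|g_i(x)-\langle A,\widetilde B_i\rangle|\le\tfrac{\delta}{2M}\text{ for all }i\in\mathcal I_0\Big\}.$$

Every $x_j$ belongs to $\widetilde X$. For $x\in\widetilde X$ and $i\in\mathcal I$, expansion in the basis gives $|g_i(x)-\langle A,B_i\rangle|\le\delta$, and hence $g_i(x)\ge-\delta$. It follows that
$$\mathcal I=\{i:\sigma_{\widetilde X}(e_i)\le t+\delta\}.$$

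So $\mathcal I$ is determined by $\mathcal I_0$ and the rounded matrices. There are at most $(K+1)^M(CKM^2/\delta)^{M^2}$ choices for these data, which proves the bound. ∎
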